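# Combining calibrated dynamic models: how much correlation can a product tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A tracker can merge two dynamic models by multiplying their predictive densities. For Gaussian models with fixed covariances, this is known to help when the prediction errors have correlation below a constant. We show that no such constant exists once the covariances depend on the data, even if the models are exactly calibrated and dependence is measured by maximal correlation. In large dimension $d$, we construct pairs whose maximal correlation is smaller than every inverse power of $d$, and whose product loses $(1-\log 2-o(1))d/2$ nats to each model in a single step. Asymptotically, no calibrated pair loses more. When the covariances have rotation-invariant laws and the observation noise is isotropic, we prove a matching guarantee. If all variances lie within a factor $\kappa$ of one another and $\bar\kappa=\min(\kappa,d)$ is large, the correlation below which the product must beat the average cost of its factors is $d^{-\Theta(\log\bar\kappa/\log\log\bar\kappa)}$.

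*Keywords:* Products of experts; Probabilistic tracking; Maximal correlation; Calibration; Random subspaces

## 1. Introduction

Tracking systems often have several approximate descriptions of the same motion. The multi-chain model of Taycher, Fisher and Darrell [18] lets each description predict a shared feature vector and uses the normalized product of the predictions as a prior. The product is narrower than its factors. This helps when the models make different mistakes, and it causes overconfidence when they make the same one.

The analysis in [18] quantifies this for one step of a linear-Gaussian system. Each model is first calibrated, so that its covariance equals that of its error. A matrix inequality then ensures that the product has a lower posterior cost than either model [18, Theorem 2]. For two equally accurate scalar models, the inequality says that the prediction errors have correlation at most $1/2$. This suggests a practical test: measure the correlation, and multiply the models if it is low.

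The covariances in that analysis are constants. In a working tracker they change with the data, for instance when a point is occluded or a limb is foreshortened. We ask how much of the guarantee survives this one change. We keep Gaussian predictions and exact calibration, and we strengthen the test by requiring that *every* function of one model's error and covariance be weakly correlated with every function of the other's.

Very little survives. The product can be almost as bad as multiplying a model by itself while all these correlations are at most

$$\exp\left(-c\,\frac{\log^2 d}{\log\log d}\right).$$

Moreover, any prescribed inverse power of $d$ can be reached with a ratio between variances that does not grow with $d$. Our examples have no preferred direction in feature space. Among problems with this symmetry they are optimal up to the constant in the exponent: at a correlation of the same form with a larger constant, the product always beats the average cost of the two models.

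## 2. Related work

Products of densities were proposed as a modeling tool by Hinton [13], and [18] applies them to prespecified dynamic models. A similar combination of forecasts is used in multi-model data assimilation [1]. The effect of correlated errors with fixed covariances is classical, both in track fusion [3] and in the aggregation of expert opinion [6]. Covariance intersection [15] guards against arbitrary dependence by giving up the narrowing that a product provides.

The closest result to ours is [18, Theorem 2]. Also related is the work of Claeskens et al. [5], who show that a forecast combination with random, estimated weights need not improve on its inputs. Our weights are random too, but they come from exactly calibrated covariances. We are not aware of earlier bounds on the maximal correlation that such a combination tolerates.

Maximal correlation goes back to Gebelein [12]. For jointly Gaussian vectors it equals the largest canonical correlation, and for a pair assembled from independent pairs it equals the largest of their maximal correlations [19].

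Several of our tools come from other areas. The near-independence of a random subspace and a random vector inside it is central to Klartag and Regev [16]. That dependence is still visible to quadratic tests at an inverse-polynomial level, so we use two intersecting subspaces instead. We hide their intersection by matching low moments and showing that high-degree correlations are small, a strategy familiar from communication and statistical query lower bounds [17,9]. Our positive results approximate the cost by short sums of products, as is usual in discrepancy arguments, and use the classical convergence rate of alternating projections [8].

## 3. Analyzing products with data-dependent covariances

We consider one time step. The feature vector is $F\in\mathbb R^d$ and the observation is $Y=F+v$, where $v\sim\mathcal N(0,\Sigma_v)$ is independent of everything else and $\Sigma_v\succ0$. Model $i\in\{1,2\}$ uses the past to predict $q_i=\mathcal N(\hat F_i,\Sigma_i)$. Both $\hat F_i$ and $\Sigma_i\succ0$ are random. We write $e_i=\hat F_i-F$ and $X_i=(e_i,\Sigma_i)$, and use the following terms.

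- The pair is *calibrated* if $e_i\mid\Sigma_i\sim\mathcal N(0,\Sigma_i)$ for both $i$.
- It has *range* $\kappa$ if $\sigma I\preceq\Sigma_1,\Sigma_2\preceq\kappa\sigma I$ almost surely, for some constant $\sigma>0$. Range $\infty$ imposes no condition.
- It is *isotropic* if the law of each $\Sigma_i$ is invariant under orthogonal conjugation. The matrices themselves may be very elongated.

Dependence is measured by the maximal correlation

$$\rho=\sup_{f,g}\operatorname{Corr}\big(f(X_1),g(X_2)\big).$$

As in [18], the cost $\mathcal C(q)$ of a prior is the expected KL divergence from the true posterior of $F$ to the posterior computed with $q$. Differences of costs are therefore differences of expected log losses. For the product $q_*\propto q_1q_2$ we define the gain

$$\Gamma=\mathcal C(q_1)+\mathcal C(q_2)-2\,\mathcal C(q_*),$$

understood as the expectation of the corresponding difference of log losses. The product beats the average cost exactly when $\Gamma>0$. If the two models have equal costs, it then beats both.

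Table 1 lists the remaining notation. Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change.

**Table 1.** Quantities derived from a pair of models

| Symbol | Meaning |
|---|---|
| $A_i=\Sigma_i^{-1}$, $W=\Sigma_v^{-1}$ | Model and observation precisions |
| $H=A_1+A_2+W$ | Posterior precision under the product |
| $T=H^{-1}(A_1+A_2)$ | Share of that precision due to the models |
| $s_i=A_ie_i$, $s=s_1+s_2$, $u=s+Wv$ | Precision-weighted errors |
| $z=e_1-e_2$, $S=\Sigma_1+\Sigma_2$ | Disagreement and its nominal covariance |
| $\Delta=\log\det H-\frac12\sum_i\log\det(A_i+W)$ | Narrowing due to the product |

### 3.1. Expressing the gain

**Lemma 1.** *Every calibrated pair satisfies $\Delta>\frac12\operatorname{tr}T$ and*

$$\Gamma=E\Delta+d-E\,u^TH^{-1}u=E\left[\Delta+\operatorname{tr}T-s^TH^{-1}s\right]\ \ge\ -(1-\log2)d. \tag{1}$$

*When $W=0$, this expression becomes*

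$$\Gamma=E\Delta-d+E\,z^TS^{-1}z. \tag{2}$$

Eq. (2) shows where the risk lies. Independent models have $E\,z^TS^{-1}z=d$. Two copies of one model have $z=0$ and $\Delta=d\log2$, so they attain the worst value in (1).

### 3.2. Locating the correlation threshold

Our main result says that almost uncorrelated models can come arbitrarily close to this worst value.

**Theorem 2.** *There is an absolute $m_0$ with the following property. For all integers $m\ge m_0$ and $d\ge m^{1000m}$, and every $\Sigma_v\succ0$, there is a calibrated isotropic pair of range $m^{22m}$ such that $\rho\le d^{-m/2}$ and*

$$\mathcal C(q_*)-\mathcal C(q_i)\ \ge\ \left(1-\log2-C\,\frac{\log m}{m}\right)\frac d2,\qquad i=1,2.$$

The next theorem shows that no isotropic example can do substantially better.

**Theorem 3.** *There are absolute constants $C,\kappa_0$ with the following property. Consider a calibrated isotropic pair of range $\kappa\le\infty$, with $\Sigma_v$ a multiple of the identity. If $\bar\kappa=\min(\kappa,d)\ge\kappa_0$ and*

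$$\rho\le d^{-C\log\bar\kappa/\log\log\bar\kappa},$$

*then $\Gamma>0$.*

Let $\rho_*(d,\kappa)$ be the infimum of $\rho$ over calibrated isotropic pairs of range $\kappa$ that have $\Gamma\le0$ when $\Sigma_v=I$. Taking the largest $m$ with $m^{1000m}\le\bar\kappa$ in Theorem 2, and combining it with Theorem 3, gives the threshold.

**Corollary 4.** *For $\bar\kappa=\min(\kappa,d)$ above an absolute constant,*

$$\rho_*(d,\kappa)=d^{-\Theta(\log\bar\kappa/\log\log\bar\kappa)}.$$

*In particular, $\rho_*(d,\infty)=\exp(-\Theta(\log^2d/\log\log d))$.*

For comparison, we record what holds without symmetry. Part (a) is the fixed-covariance guarantee, a variant of [18, Theorem 2] for the average cost.

**Proposition 5.** *For a calibrated pair and any $\Sigma_v\succ0$, we have $\Gamma>0$ in either of these cases:*

*(a) the covariances are constant and $\rho\le1/2$;*

*(b) $d\ge2$, the range $\kappa$ is finite, and $\rho\le d^{-C\sqrt\kappa}$.*

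Thus, for a fixed large range, the threshold is an inverse power of $d$ even without symmetry, and its exponent is unbounded as the range grows. All proofs are in Appendix A.

## 4. Constructing models with hidden redundancy

By (2), we want the models to disagree only in directions where $S$ is large. Each model will be very uncertain on a random subspace, and both errors will lie close to the sum of the two subspaces. We arrange this by making two slightly larger subspaces intersect, in a way that no pair of functions detects.

Fix $m$ and $d$ as in Theorem 2, and set

$$\Lambda=m^m,\qquad k=\lfloor d/m^2\rfloor,\qquad \varepsilon=k/d,\qquad \ell=\lceil k\Lambda^{-21}\rceil,\qquad \kappa=\Lambda^{22}. \tag{3}$$

### 4.1. Hiding an intersection

Let $\mathcal G$ be the Grassmannian of rank-$k$ orthogonal projections in $\mathbb R^d$. Up to a common orthogonal transformation, a pair in $\mathcal G$ is determined by the squared cosines of its $k$ principal angles. Let $t=(t_1,\dots,t_k)$ be these numbers for two independent uniform projections, and put $p_j(t)=\sum_it_i^j$.

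An intersection corresponds to coordinates equal to $1$. We create such coordinates and move others slightly to compensate.

**Lemma 6.** *There is a measurable map $t\mapsto t'\in[0,1]^k$ such that $p_j(t')=p_j(t)$ for all $j\le m$, and, with probability at least $1-1/m$, at least $\ell$ coordinates of $t'$ equal $1$.*

Take a pair with squared cosines $t'$ and apply a common Haar-distributed orthogonal transformation. Call the result $(P_1,P_2^\circ)$. Obtain $P_2$ from $P_2^\circ$ by running the diffusion generated by the Laplacian of $\mathcal G$ for time $1/(2d\kappa)$.

**Lemma 7.** *The projections $P_1,P_2$ are uniform and exchangeable, and their maximal correlation is at most $d^{-m/2}$.*

### 4.2. Defining the predictions

Given the projections, independently for $i=1,2$, draw a uniform unit vector $\xi_i$ in the range of $P_i$, a standard Gaussian vector $g_i$, and a chi variable $\chi_i$ with $d-k+1$ degrees of freedom. Set

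$$Q_i=P_i-\xi_i\xi_i^T,\qquad \Sigma_i=I+(\kappa-1)Q_i,\qquad e_i=\chi_i\xi_i+\sqrt\kappa\,Q_ig_i. \tag{4}$$

Given $Q_i$, the vector $\xi_i$ is uniform on the unit sphere of $\ker Q_i$, so the pair is calibrated. It is also isotropic and exchangeable. Since $X_i$ is generated from $P_i$ with private randomness, Lemma 7 gives $\rho\le d^{-m/2}$. A rescaling of (4) proves Theorem 2.

The exponent has a simple informal explanation. Variance $\kappa$ on a fraction $\varepsilon$ of the directions adds about $\varepsilon d\log\kappa$ to $\Delta$, so an example needs $\varepsilon\lesssim1/\log\kappa$. Each alternation between two independent projections of this size shrinks a vector by a factor of about $\varepsilon$. Reaching accuracy $1/\kappa$ takes about $\log\kappa/\log\log\kappa$ alternations, and each one costs a power of $d$ in correlation.

### 4.3. Adding common process noise

The example can be placed in the system $F^t=g(F^{t-1})+\omega_0$ of [18], with nondegenerate process noise. Take $\omega_0\sim\mathcal N(0,\tau^2d^{-m}I)$ and independent $\zeta_1,\zeta_2\sim\mathcal N(0,\tau^2I)$. Realize $(X_1,X_2,\zeta_1,\zeta_2)$ as a measurable function of the continuously distributed $F^{t-1}$. Let model $i$ predict $g(F^{t-1})+e_i+\zeta_i$ with covariance $\Sigma_i+\tau^2(1+d^{-m})I$.

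Calibration, isotropy and the range bound are preserved. So is the bound on $\rho$, by [12,19]. The gain converges to that of the original pair as $\tau\to0$.

By sign symmetry, the two model errors $e_i+\zeta_i$ have zero cross-covariance. Their covariances are multiples of $I$ that exceed the covariance of $\omega_0$. The averaged second moments therefore pass the test of [18, Theorem 2]. That theorem does not apply here because the models are no longer linear with fixed covariances.

## 5. Conclusions

Low correlation justifies multiplying Gaussian models with fixed covariances, but the constant threshold does not extend to data-dependent ones. For isotropic problems we have determined the replacement up to a constant factor in the exponent. Without a bound on the range, it is smaller than every inverse power of the dimension.

Our results concern the posterior cost of a single step. They are asymptotic, and we have not optimized the constants. The counterexample limits every guarantee that covers all calibrated pairs, while the matching guarantee uses isotropy. Without isotropy, for large $\kappa\le d$, we leave a gap between exponents of order $\log\kappa/\log\log\kappa$ and $\sqrt\kappa$.

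## Appendix A. Proofs

### A.1. The gain

We repeatedly use the identity, valid for $B_j\succ0$,

$$y^T\Big(\sum_jB_j\Big)^{-1}y=\min\Big\{\sum_jy_j^TB_j^{-1}y_j:\ \sum_jy_j=y\Big\}. \tag{A.1}$$

**Proof of Lemma 1.** Under $q_i$, the posterior has precision $A_i+W$, and its mean has error $(A_i+W)^{-1}(s_i+Wv)$. Up to a common constant, twice its log loss is

$$-\log\det(A_i+W)+(s_i+Wv)^T(A_i+W)^{-1}(s_i+Wv).$$

The quadratic term has mean $d$ by calibration. For $q_*$, the corresponding expression is $-\log\det H+u^TH^{-1}u$. This gives the first equality in (1), and averaging over $v$ gives the second. Eq. (2) follows from

$$s^T(A_1+A_2)^{-1}s=e_1^TA_1e_1+e_2^TA_2e_2-z^TS^{-1}z. \tag{A.2}$$

The eigenvalues of $T$ lie in $(0,1]$. Concavity of $\log\det$ gives $\Delta\ge-\log\det(I-T/2)>\frac12\operatorname{tr}T$. By (A.1) and concavity of $A\mapsto\operatorname{tr}A(A+W/2)^{-1}$,

$$E\,s^TH^{-1}s\le\sum_iE\operatorname{tr}A_i(A_i+W/2)^{-1}\le2E\operatorname{tr}T.$$

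The bound in (1) follows because $-\log(1-x/2)-x\ge\log2-1$ on $[0,1]$. □

### A.2. Moving the principal angles

In Sections A.2–A.4 the parameters are those of (3), and $m$ is sufficiently large.

**Lemma 8.** *Let $0<\delta<1$ and $\delta^3k\ge C$. With probability at least $1-4k\exp(-c\delta^2k)$, every subinterval of $[0,\varepsilon]$ of length $\delta\varepsilon$ contains at least $c\delta^3k$ of the $t_i$.*

**Proof.** We use the real Jacobi matrix model [10]. It states that the numbers $\pm\sqrt{t_i}$ are distributed as the eigenvalues of a $2k\times2k$ symmetric tridiagonal matrix $J$ with zero diagonal and off-diagonal entries $b_j=\sqrt{\beta_j(1-\beta_{j-1})}$. Here $\beta_0=0$, and the other $\beta_j$ are independent with

$$\beta_{2r+1}\sim\operatorname{Beta}\left(\tfrac{k-r}2,\tfrac{d-k-r}2\right),\qquad \beta_{2r}\sim\operatorname{Beta}\left(\tfrac{k-r}2,\tfrac{d-k-r+1}2\right).$$

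Let $\gamma$ be a small constant multiple of $\delta$, and let $b=\sqrt{\varepsilon(1-\varepsilon)}$. Write the beta variables as ratios of chi-square variables. Their tail bounds show that, with the stated probability, $|b_j-b|\le C\gamma b$ for all $j\le\gamma k$.

Let $y^2$ be the midpoint of the given interval, with $y\ge0$, and write $y=2b\cos\alpha$. Among the first $\gamma k$ indices choose at least $c\gamma^3k$ blocks of length $\lceil\gamma^{-2}\rceil$, separated by two unused indices. For each block, let $x$ have entries $e^{\mathrm ij\alpha}$ on the block and zero elsewhere.

The entries of $(J-y)x$ are $O(\gamma b)$ in the interior of the block, $O(b)$ at four boundary positions, and zero elsewhere. Hence $|(J-y)x|\le C\gamma\sqrt\varepsilon\,|x|$. The vectors have disjoint supports, as do their images, so this bound holds on their span.

Thus $J$ has at least $c\gamma^3k$ eigenvalues within $C\gamma\sqrt\varepsilon$ of $y$. Their squares lie in the given interval, and each $t_i$ accounts for at most two of them. □

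**Proof of Lemma 6.** Apply Lemma 8 with $\delta=\Lambda^{-4}$. Its event fails with probability at most $1/m$, and in that case we set $t'=t$.

Otherwise, put $y_a=a\varepsilon/(m+2)$ for $1\le a\le m+1$. Choose disjoint sets $J_a$ of $N=\lceil c\delta^3k\rceil$ indices with $|t_i-y_a|\le\delta\varepsilon/2$ for $i\in J_a$. Choose $J_*\subset J_{m+1}$ of size $\ell$. We move the coordinates in $J_*$ to $1$. For $a\le m$, we shift those in $J_a$ by a common amount $h_a$, with $|h_a|\le\delta\varepsilon/2$.

Let $L_1,\dots,L_m$ be the Lagrange polynomials of the nodes $y_1,\dots,y_m$. They span the polynomials of degree below $m$. The first $m$ power sums are therefore preserved if, for all $b\le m$,

$$\Psi_b(h):=\frac1N\left(\sum_{a\le m}\sum_{i\in J_a}\int_{t_i}^{t_i+h_a}L_b+\sum_{i\in J_*}\int_{t_i}^1L_b\right)=0.$$

The nodes are at least $m^{-4}$ apart, so $|L_b|,|L_b'|\le\Lambda^4$ on $[0,1]$. Consequently

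$$|L_b(x)-\mathbf 1_{a=b}|\le\varepsilon\le\frac1{2m}\qquad\text{when }|x-y_a|\le\delta\varepsilon.$$

It follows that $h\mapsto h-\Psi(h)$ is $\frac12$-Lipschitz in the maximum norm on the cube $\|h\|_\infty\le\delta\varepsilon/2$. Also,

$$\|\Psi(0)\|_\infty\le\ell\Lambda^4/N\le C\Lambda^{-5}\le\delta\varepsilon/4.$$

The map is thus a contraction of the cube into itself. Its fixed point solves $\Psi(h)=0$. It is measurable in $t$ if the index sets are chosen by a fixed rule. □

### A.3. Bounding the maximal correlation

We use three standard facts about $\mathcal G$. The first two are from James and Constantine [14]; see also [2,4]. Norms of functions are $L^2$ norms for the uniform probability measure. A symmetric function of $t$ is regarded as a function on $\mathcal G$ by fixing one of the two projections.

**(G1)** $L^2(\mathcal G)$ is the orthogonal sum of inequivalent irreducible $O(d)$-modules $V_\lambda$ of type $2\lambda$, indexed by partitions $\lambda$ with at most $k$ parts. Those with $|\lambda|\le n$ span the polynomials of degree at most $n$ in the entries of the projection. Use the metric in which distance is the Euclidean norm of the vector of principal angles. The Laplacian then acts on $V_\lambda$ as $-\omega_\lambda$, where $\omega_\lambda=2\sum_i\lambda_i(2\lambda_i+d-2i)$. Since $k\le d/4$,

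$$nd\le\omega_\lambda\le2n(2n+d)\qquad\text{for }|\lambda|=n.$$

**(G2)** Averaging over the subspaces at prescribed squared cosines $x$ acts on $V_\lambda$ as a scalar $\varphi_\lambda(x)$. The function $\varphi_\lambda$ is a symmetric polynomial of degree $|\lambda|$ with $\|\varphi_\lambda\|^2=1/\dim V_\lambda$. It has mean zero if $\lambda\ne\varnothing$.

**(G3)** For $|\lambda|=n\le d/8$, the dimension formula of [11] expresses $\dim V_\lambda$ as a product of $2n$ factors, each at least $d-4n$, divided by a product of hook lengths that is at most $(2n)!$. Hence $\|\varphi_\lambda\|\le(4n/d)^n$.

Set $n_0=\lceil m\kappa\log d\rceil$. Since $\kappa\le d^{0.022}$ and $m\le\log d$, we have $n_0\le d^{0.025}\le k$. A symmetric polynomial $\Phi$ of degree at most $n_0$ is therefore uniquely a polynomial in $p_1,\dots,p_{n_0}$. Write $\partial_j$ for differentiation with respect to $p_j$.

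**Lemma 9.** *Every such $\Phi$ satisfies $\|\partial_j\Phi\|\le d^{1+0.06j}\|\Phi\|$.*

**Proof.** For fixed $t$, consider the univariate polynomial

$$R(x)=\sum_{r\le n_0}r\,(\partial_r\Phi)(t)\,x^r.$$

The chain rule gives $R(t_i)=t_i\,\partial\Phi/\partial t_i$. The gradient on $\mathcal G$ satisfies

$$|\nabla\Phi|^2=\sum_i4t_i(1-t_i)(\partial\Phi/\partial t_i)^2.$$

Thus $|R(t_i)|\le|\nabla\Phi|$ whenever $t_i\le\varepsilon$.

Let $\mathcal E$ be the event of Lemma 8 for $\delta=1/(4n_0^2)$. Its complement has probability at most $\exp(-d^{0.8})$. Markov's polynomial inequality on $[0,\varepsilon]$ states that $\sup|R'|\le(2n_0^2/\varepsilon)\sup|R|$. On $\mathcal E$, every point of this interval is within $\delta\varepsilon$ of some $t_i\le\varepsilon$, so $\sup|R|\le2|\nabla\Phi|$. Applying Markov's inequality $j$ times gives, on $\mathcal E$,

$$|\partial_j\Phi|\le|R^{(j)}(0)|\le2(2n_0^2/\varepsilon)^j|\nabla\Phi|\le2d^{0.06j}|\nabla\Phi|.$$

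To handle the complement, note that the polynomials of degree at most $n_0$ on $\mathcal G$ form an invariant space of dimension $D\le(d^2+1)^{n_0}$. Its reproducing kernel equals $D$ on the diagonal. Hence $\sup|\partial_j\Phi|^2\le D\|\partial_j\Phi\|^2$. Since $D\Pr(\mathcal E^c)\le1/2$,

$$\|\partial_j\Phi\|^2\le4d^{0.12j}\|\nabla\Phi\|^2+\tfrac12\|\partial_j\Phi\|^2.$$

Finally, (G1) gives $\|\nabla\Phi\|^2\le2n_0(2n_0+d)\|\Phi\|^2\le d^2\|\Phi\|^2/8$. □

**Proof of Lemma 7.** The joint law is invariant under $O(d)$, so the marginals are uniform. A pair and its reversal lie in the same orbit, which gives exchangeability. By (G1) and (G2), the maximal correlation is

$$\sup_{\lambda\ne\varnothing}\ e^{-\omega_\lambda/(2d\kappa)}\,\big|E\varphi_\lambda(t')\big|.$$

We bound this in three ranges of $n=|\lambda|$.

If $n\le m$, then $\varphi_\lambda$ depends only on $p_1,\dots,p_m$. Hence $E\varphi_\lambda(t')=E\varphi_\lambda(t)=0$.

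If $n>n_0$, then $|\varphi_\lambda|\le1$ and the exponential factor is at most $e^{-n/(2\kappa)}\le d^{-m/2}$.

If $m<n\le n_0$, Taylor's formula in the power sums gives

$$\varphi_\lambda(t')=\sum_\alpha\frac{(p(t')-p(t))^\alpha}{\alpha!}\,(\partial^\alpha\varphi_\lambda)(t).$$

Only multi-indices supported on $j>m$ with $\sum_jj\alpha_j\le n$ contribute. There are at most $2^n$ of them. We have $|p_j(t')-p_j(t)|\le d$, and $d\cdot d^{1+0.06j}\le d^{0.08j}$ for $j>m\ge100$. Repeated use of Lemma 9, followed by (G3), yields

$$E|\varphi_\lambda(t')|\le2^nd^{0.08n}(4n/d)^n\le(8d^{-0.895})^n\le d^{-m/2}.\qquad\square$$

### A.4. The loss of the constructed pair

**Proof of Theorem 2.** It remains to bound the gain of (4). Write $|y|_S^2=y^TS^{-1}y$. Then $|y|_S\le|y|$ for all $y$, and $|y|_S\le|y|/\sqrt\kappa$ on the range of either $Q_i$.

Condition on $(P_1,P_2^\circ)$, and suppose that their ranges share an $\ell$-dimensional subspace, with projection $\Pi$. Put $w=(k/\ell)\Pi\xi_1$. Since $P_1w=w$,

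$$\xi_1=(1-\langle w,\xi_1\rangle)\xi_1-Q_1w+Q_2w+\langle w,\xi_2\rangle\xi_2+(I-P_2)w. \tag{A.3}$$

The variable $|\Pi\xi_1|^2$ has law $\operatorname{Beta}(\ell/2,(k-\ell)/2)$. Therefore

$$E|w|^2=k/\ell\le\Lambda^{21},\qquad E(1-\langle w,\xi_1\rangle)^2\le2/\ell,\qquad E\langle w,\xi_2\rangle^2\le E|w|^2/k=1/\ell.$$

Since $\omega_{(1)}=2d$, we have $E[P_2\mid P_2^\circ]=\varepsilon I+e^{-1/\kappa}(P_2^\circ-\varepsilon I)$. The vector $w$ lies in the range of $P_2^\circ$ and is conditionally independent of the diffusion. Hence $E|(I-P_2)w|^2\le E|w|^2/\kappa$.

Insert these bounds in (A.3), and use $|\xi_1|_S\le1$ on the exceptional event of Lemma 6. Unconditionally,

$$E|\xi_1|_S^2\le5\left(\frac3\ell+\frac3\Lambda\right)+\frac1m\le\frac2m.$$

So $E|e_1|_S^2\le2d/m+k\le3d/m$. The same holds for $e_2$ by exchangeability, and thus $E\,z^TS^{-1}z\le12d/m$.

All but $2k$ eigenvalues of $S$ equal $2$, and none exceeds $2\kappa$. For $W=0$, therefore,

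$$\Delta=\log\det S-\tfrac12\sum_i\log\det\Sigma_i\le d\log2+2k\log\kappa\le d\log2+44d\,\frac{\log m}m.$$

Eq. (2) gives $\Gamma\le-(1-\log2-C\log m/m)d$ when $W=0$.

For the given $W$, replace $(e_i,\Sigma_i)$ by $(\sqrt\sigma e_i,\sigma\Sigma_i)$, with $\sigma$ so small that $W\preceq A_i/m$. This leaves the gain at $W=0$ unchanged, and it ensures $H\preceq(1+1/m)(A_1+A_2)$. Restoring $W$ then increases $\Delta$ by at most $d/m$. It decreases $E\,u^TH^{-1}u$ by at most $2d/m$, because that mean is at most $2d$ at $W=0$ by (A.2). So $\Gamma$ increases by at most $3d/m$.

The two models have the same law, so $\mathcal C(q_*)-\mathcal C(q_i)=-\Gamma/2$. □

### A.5. Comparing with independent models

Call a random quantity *local* if it is a function of $X_1$ alone or of $X_2$ alone. Let $E_\otimes$ denote expectation under the product of the two marginal laws. For a random vector, write $\|y\|_p=(E|y|^p)^{1/p}$. Applying the definition of $\rho$ to each coordinate gives

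$$|E\langle f(X_1),g(X_2)\rangle-\langle Ef,Eg\rangle|\le\rho\,\|f\|_2\|g\|_2. \tag{A.4}$$

**Lemma 10.** *Let $M$ be a product of $n$ local $d\times d$ matrices of operator norm at most one, and let $y,y'$ be local vectors. Then*

$$|(E-E_\otimes)\operatorname{tr}M|\le\rho d^n,\qquad |(E-E_\otimes)\,y^TMy'|\le\rho d^{n+1}\|y\|_4\|y'\|_4.$$

**Proof.** Expand in coordinates. There are $d^n$ and $d^{n+1}$ monomials, respectively. Each has the form $f(X_1)g(X_2)$, so (A.4) and Hölder's inequality apply. □

We also need two facts about orthogonal projections $P,P'$. First, if $\Pi$ projects onto $\ker P\cap\ker P'$, then for integers $a\ge1$ [8, Chapter 9],

$$\|((I-P)(I-P'))^a-\Pi\|\le\|PP'\|^a. \tag{A.5}$$

Second, if $P,P'$ are independent, have rotation-invariant laws, and have ranks at most $\alpha d$ with $\alpha\le1/100$, then

$$\Pr(\|PP'\|>5\sqrt\alpha)\le2e^{-\alpha d}. \tag{A.6}$$

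To see (A.6), condition on $P$ and on the rank of $P'$, and represent the range of $P'$ by a standard Gaussian matrix $U$. Then $\|PP'\|\le\|PU\|/s_{\min}(U)$. For an $a\times b$ standard Gaussian matrix, each of the bounds $s_{\max}\le\sqrt a+\sqrt b+x$ and $s_{\min}\ge\sqrt a-\sqrt b-x$ fails with probability at most $e^{-x^2/2}$ [7]. Take $x=\sqrt{2\alpha d}$.

**Lemma 11.** *Suppose that a pair satisfies the hypotheses of Theorem 3 and*

$$E\log\det(I+\Sigma_1^{-1}\Sigma_2)+E\log\det(I+\Sigma_2^{-1}\Sigma_1)\le4d. \tag{A.7}$$

*Then $E\,z^TS^{-1}z\ge(1-10^{-4})d$.*

**Proof.** In this proof, set $\gamma=10^{-5}$ and $m=\lceil\log\bar\kappa/\log\log\bar\kappa\rceil$. Fix $L=\exp(64/\gamma^2)$, an even integer $n$ with $(1-1/(3L^2))^n\le\gamma$, and $D=8(2n+7)$. These three are absolute constants. We take $\kappa_0$ and the constant in Theorem 3 large in terms of them. In particular, with $K=e^m$, we may assume $L\le K\le\bar\kappa$ and $m^m\ge\bar\kappa^{1/2}$.

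*Step 1: a common scale.* Let $\nu_i$ be the mean spectral distribution of $\Sigma_i$, and let $\{i,j\}=\{1,2\}$. For $\theta>0$ and $R>1$, let $P$ be the spectral projection of $\Sigma_i$ on $[\theta R,\infty)$, and let $Q$ be that of $\Sigma_j$ on $(0,\theta]$. Monotonicity and concavity give

$$\log\det(I+\Sigma_j^{-1}\Sigma_i)\ge\log\det(I+RQP)\ge\log(1+R)\operatorname{tr}PQ.$$

By isotropy, $EP$ and $EQ$ are multiples of $I$. Hence (A.4) and (A.7) imply

$$\nu_i[\theta R,\infty)\ \nu_j(0,\theta]\le4/\log R+\rho. \tag{A.8}$$

Since $\rho\le1/20$, medians of $\nu_1$ and $\nu_2$ differ by a factor of at most $e^{20}$. Rescale so that one of them is $1$. Placing either endpoint in (A.8) at a median gives, for $R\ge e^{40}$,

$$\nu_i\big([1/R,R]^c\big)\le32/\log R+4\rho.$$

Let $P_i$ be the spectral projection of $\Sigma_i$ outside $[1/L,L]$, and let $P_i^+\preceq P_i$ be the one on $(K,\infty)$. Define the event

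$$G=\{\operatorname{rank}P_i\le\gamma d\ \text{ and }\ \operatorname{rank}P_i^+\le d/\sqrt m,\ \text{ for }i=1,2\}.$$

Its indicator is a product of two local indicators. By Markov's inequality, its probability under the product law is at least $1-4\gamma$. By (A.6), on $G$ and outside an event of product probability at most $4e^{-d/\sqrt m}$,

$$\|P_1P_2\|\le\tfrac12,\qquad\|P_1^+P_2^+\|\le m^{-1/8}. \tag{A.9}$$

*Step 2: a polynomial lower bound.* Define

$$\psi(x)=\frac{1-(1-x/(3L))^n}{x},\qquad Z(N;S,z)=z^TN\,\psi(N^TSN)\,N^Tz.$$

The eigenvalues of $S^{1/2}N\psi(N^TSN)N^TS^{1/2}$ have the form $x\psi(x)$ with $x\ge0$, so they are at most $1$. Thus, for every $d\times d$ matrix $N$,

$$Z(N;S,z)\le z^TS^{-1}z. \tag{A.10}$$

Put $a=Dm$ and choose $N=N^+N^0$, where

$$N^0=((I-P_1)(I-P_2))^a,\qquad N^+=((I-P_1^+)(I-P_2^+))^a.$$

If $\kappa\le d$, let $(\hat e_i,\hat\Sigma_i)=(e_i,\Sigma_i)$. If $\kappa>d$, let $\hat e_i=(I-P_i^+)e_i$ and $\hat\Sigma_i=(I-P_i^+)\Sigma_i$. Define $\hat z$ and $\hat S$ accordingly. In both cases,

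$$\hat\Sigma_i\preceq dI,\qquad \hat\Sigma_i\preceq LI+KP_i+\bar\kappa P_i^+,\qquad\|\hat e_i\|_4\le2d.$$

*Step 3: the independent case.* Let $\Pi$ and $\Pi^+$ project onto $\ker P_1\cap\ker P_2$ and $\ker P_1^+\cap\ker P_2^+$. Note that $N^+\Pi=\Pi$. When $G$ and (A.9) hold, (A.5) gives

$$\|P_iN\|^2\le4^{-a},\qquad\|P_i^+N\|^2\le m^{-a/4}\le\bar\kappa^{-D/8}.$$

Therefore $B=N^T\hat SN\preceq2(L+2)I\preceq3LI$.

The range of $\Pi$ has dimension at least $(1-2\gamma)d$. On it, $Nx=x$ and $x^TBx\ge|x|^2/L$. It follows that $\operatorname{tr}B\psi(B)\ge(1-3\gamma)d$. When (A.9) fails, we still have $|\operatorname{tr}B\psi(B)|\le Cd^{n+1}$.

Under the product law, $\hat z\sim\mathcal N(0,\hat S)$ given the covariances. Hence

$$E_\otimes\,\mathbf 1_GZ(N;\hat S,\hat z)=E_\otimes\,\mathbf 1_G\operatorname{tr}B\psi(B)\ge(1-8\gamma)d.$$

*Step 4: the dependent case.* Expand $\mathbf 1_GZ(N;\hat S,\hat z)$. It is a sum of a bounded number of expressions covered by Lemma 10, each of length $O(m)$ and with coefficient $O(d^n)$. The assumed bound on $\rho$ gives

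$$E\,\mathbf 1_GZ(N;\hat S,\hat z)\ge(1-9\gamma)d. \tag{A.11}$$

If $\kappa\le d$, the lemma now follows from (A.10).

If $\kappa>d$, put $N^\circ=\Pi^+N^0$. The projection $\Pi^+$ annihilates the parts that were removed, so

$$Z(N^\circ;\hat S,\hat z)=Z(N^\circ;S,z)\le z^TS^{-1}z.$$

The map $N\mapsto N\psi(N^T\hat SN)N^T$ is $Cd^n$-Lipschitz on the unit ball of the operator norm. By (A.5),

$$|Z(N;\hat S,\hat z)-Z(N^\circ;\hat S,\hat z)|\le Cd^n\|P_1^+P_2^+\|^a\,|\hat z|^2.$$

Here $\bar\kappa=d$, so Lemma 10 and (A.9) give

$$E\,\mathbf 1_G\|P_1^+P_2^+\|^{2a}\le E\,\mathbf 1_G\operatorname{tr}\big[(P_1^+P_2^+)^a\big]\le d^{1-D/8}+4de^{-d/\sqrt m}+\rho d^{2a}\le3d^{-2n-6}.$$

By Cauchy–Schwarz, replacing $N$ by $N^\circ$ in (A.11) costs $O(1/d)\le\gamma d$. This proves the lemma. □

**Proof of Theorem 3.** Rescale so that $W=I$. Put $T_i=A_i(I+A_i)^{-1}$ and $r=E\operatorname{tr}(T_1+T_2)>0$.

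*Case 1: $r\le d/1000$.* Let $y_i=(I+A_i)^{-1}s_i$, and apply (A.1) to the decomposition $s=(y_1+y_2)+T_1s_1+T_2s_2$. Calibration gives $Ey_i=0$ and

$$E\left[|y_i|^2+(T_is_i)^TA_i^{-1}T_is_i\right]=E\operatorname{tr}T_i.$$

Bounding the cross term by (A.4), we obtain $E\,s^TH^{-1}s\le(1+\rho)r$.

Next we bound $\operatorname{tr}T$ from below. Let $D_i$ be $A_i$ with its eigenvalues capped at $9$. Put $H_D=I+D_1+D_2$ and $R_i=(I+D_i)^{-1}$. Then $H\succeq H_D$ and $H_D^{-1}\succeq2R_i-R_iH_DR_i$. Also $D_iR_i\succeq0.9\,T_i$ and $R_iD_iR_i\preceq D_i\preceq10\,T_i$. Hence

$$\operatorname{tr}T\ge\sum_i\operatorname{tr}D_iH_D^{-1}\ge\sum_i\operatorname{tr}D_iR_i-2\operatorname{tr}D_1D_2\ge0.9\operatorname{tr}(T_1+T_2)-200\operatorname{tr}T_1T_2.$$

By isotropy and (A.4), $E\operatorname{tr}T_1T_2\le r^2/(4d)+\rho r/2\le r/2000$. So $E\operatorname{tr}T\ge0.8r$, and Lemma 1 gives $\Gamma\ge1.2r-(1+\rho)r>0$.

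*Case 2: $r>d/1000$.* Since $\operatorname{tr}T\ge\operatorname{tr}T_i$, Lemma 1 gives $E\Delta\ge r/4>d/4000$. Write $v=v_1+v_2$ with independent $v_i\sim\mathcal N(0,I/2)$, and define

$$\Sigma_i'=(A_i+I/2)^{-1},\qquad e_i'=\Sigma_i'(s_i+v_i).$$

This pair is calibrated and isotropic, has range $\kappa$, and has maximal correlation at most $\rho$. Applying (A.2) to it turns (1) into

$$\Gamma=E\Delta-d+E\,z'^TS'^{-1}z'.$$

If $E\Delta>d$, we are done. Otherwise, $A_i+I\preceq2(A_i+I/2)$ shows that the left side of (A.7) for the primed pair is at most $2E\Delta+2d\log2\le4d$. Lemma 11 then gives $\Gamma\ge d/4000-10^{-4}d>0$. □

**Proof of Proposition 5.** By Lemma 1, it suffices to show that $E\,s^TH^{-1}s\le\frac32E\operatorname{tr}T$.

(a) Apply (A.4) to $H^{-1/2}s_1$ and $H^{-1/2}s_2$. This gives $E\,s^TH^{-1}s\le(1+\rho)\operatorname{tr}T$.

(b) We may assume that $\kappa\ge2$ and, after rescaling, that $I/\kappa\preceq A_i\preceq I$. Let $H_0=W+2I$ and $\tau=\operatorname{tr}H_0^{-1}$, so that $\operatorname{tr}T\ge2\tau/\kappa$. The matrix $\bar H=H_0^{-1/2}HH_0^{-1/2}$ has spectrum in $[1/\kappa,1]$. It is a sum of two local matrices of norm at most one.

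Chebyshev approximation provides a polynomial $f$ of degree $O(\sqrt\kappa)$, with coefficients bounded by $e^{O(\sqrt\kappa)}$, such that $|xf(x)-1|\le0.1$ on that interval. Then $M=H_0^{-1/2}f(\bar H)H_0^{-1/2}$ satisfies $0.9H^{-1}\preceq M\preceq1.1H^{-1}$.

The variable $s^TMs-\operatorname{tr}M(A_1+A_2)$ has mean zero under the product law. Moreover,

$$\|H_0^{-1/2}s_i\|_4^2\le\sqrt3\,\tau,\qquad\|H_0^{-1/2}A_iH_0^{-1/2}\|\le\tau.$$

By Lemma 10, its true mean is at most $\rho\,d^{O(\sqrt\kappa)}\tau\le0.1E\operatorname{tr}T$. Therefore $E\,s^TH^{-1}s\le\frac{1.2}{0.9}E\operatorname{tr}T<\frac32E\operatorname{tr}T$. □
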